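\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title[Multiple Entries with Arbitrary Lifetimes]{Multiple Entry Problems with Forced Exits, Arbitrary Project Lifetimes and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve a multiple entry problem in which a project ends either at a Poisson shock or when its own lifetime, of arbitrary distribution, runs out. A shock may also be a catastrophe that forbids all further entries. Suppose that the running payoff is non-decreasing and integrable, and that the state is a one-dimensional strong Markov process which has no negative jumps, can reach every lower level and spends no time at single points. Then it is optimal either never to enter or to enter at a threshold. The threshold solves one scalar equation and does not depend on the catastrophe mechanism. This extends a theorem of Lempa on diffusions with exponential exit times. We also determine when negative jumps can be allowed in geometric L\'evy models: threshold strategies are optimal for all such models and all continuous payoffs of the above kind if and only if the discounted equilibrium distribution of the lifetime is infinitely divisible.
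\end{abstract}

\maketitle

\section{Introduction}

An investor observes a state process $X$ and can start a project by paying a lump sum $K$. While it runs, the project earns $h(X)-C$ per unit of time. If it runs forever, the choice of the entry time is the classical problem of irreversible investment, see \cite{DP}. If it can be terminated against the will of the investor and then started anew, a whole sequence of entry times must be chosen. Wang \cite{Wang} solved this problem for a geometric Brownian motion, with exits forced by the jumps of a Poisson process. Lempa \cite[Theorem 4.4]{Lempa} extended the solution to linear diffusions with natural boundaries, and let each jump destroy the investment opportunity with probability $1-p$. He proved that a threshold strategy is optimal for continuous non-decreasing $h$, and that the threshold does not depend on $p$.

Both solutions rest on the lack of memory of the exit times. In practice equipment wears out and leases expire, so we give each project, in addition, a lifetime with an arbitrary distribution. This leads to a multiple stopping problem with infinitely many rights and random refraction periods, cf.\ \cite{CIJ}. For exponential refraction periods, Christensen and Lempa \cite{CL} reduce such problems to ordinary stopping problems for general Markov processes. They remark that an explicit candidate for the value seems out of reach for other distributions. For those, the threshold results known to us need special rewards or extra hypotheses. Dahlgren and Leung \cite{DL} treat a geometric Brownian motion and a fixed lifetime under a convexity condition on the reward. Diffusions with finitely many rights and a fixed refraction period are studied in \cite{CD}, and in \cite{Ano} under a single crossing assumption at each exercise level. L\'evy models with finitely many rights are solved in \cite{LYZ} for call payoffs, and in \cite{LZ} for rewards that admit a representation through the running maximum.

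We prove two theorems. Theorem \ref{main} shows that, when re-entries are unlimited, monotonicity of $h$ is enough for \emph{every} lifetime distribution. The process $X$ can be any strong Markov process on the half-line that has no negative jumps, can reach every lower level and spends no time at single points. Upward jumps are arbitrary, and neither natural boundaries nor stochastic monotonicity are required. The threshold and the value are expressed through the solution of one linear equation. The threshold stays the same even if the probability of a catastrophe depends on the entire past. To our knowledge, the result is new already for diffusions with a fixed lifetime. Theorem \ref{levy} deals with negative jumps. Threshold strategies are optimal for all geometric L\'evy processes and all continuous, non-decreasing and integrable $h$ exactly when the discounted equilibrium distribution of the lifetime is infinitely divisible. For Erlang lifetimes this means at most four phases. For a fixed lifetime the condition fails, so negative jumps must be excluded in Theorem \ref{main}.

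The proof of Theorem \ref{main} follows the scheme that Ni\~no-Mora \cite{NM} developed for restless bandits in discrete time. His verification theorem assumes positive marginal work, a monotone index, and an integral relation between the reward and the work of threshold policies. Our main task is to prove continuous-time counterparts of these three properties. The representation of the value as a resolvent with a shifted parameter appears in \cite{CL,Lempa}. Theorem \ref{levy} uses the Wiener--Hopf approach to optimal stopping, see \cite{DLT,BL}.

Section 2 describes the state process and Section 3 the entry problem. The theorems are stated and proved in Section 4, and Section 5 contains examples.

\section{The Probabilistic Setting}

The state space $E$ is $(0,\infty)$ or $[0,\infty)$, and intervals are always intersected with $E$. Let $\mathbb{F}=(\mathcal{F}_t)$ be a filtration satisfying the usual conditions. It carries a time-homogeneous Markov process $X$ with a Borel transition function and c\`adl\`ag paths in $E$, started from $x$ under $\Prob_x$. It also carries a Poisson process $N$ of rate $\lambda\ge0$, whose jump times $T_1,T_2,\dots$ are called \emph{shocks}. They are infinite if $\lambda=0$, and $T_0=0$. We assume the strong Markov property: given $\mathcal{F}_\tau$, on $\{\tau<\infty\}$, the process $X_{\tau+\cdot}$ has law $\Prob_{X_\tau}$ and $N_{\tau+\cdot}-N_\tau$ is an independent Poisson process of rate $\lambda$.

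The \emph{lifetimes} $U,U_1,U_2,\dots$ are IID with an arbitrary law on $(0,\infty]$ and are independent of $\mathcal{F}_\infty$. Put $S_0=0$ and $S_k=U_1+\dots+U_k$. Let $\mathbb{F}^j$ be the usual augmentation of $\mathcal{F}_t\vee\sigma(U_1,\dots,U_j)$. By independence, the strong Markov property also holds in $\mathbb{F}^j$. Discounted terms evaluated at an infinite time are zero.

For $s>0$ let $R_sg(x)=\E_x\int_0^\infty e^{-st}g(X_t)dt$, and write $g\in L_1^s$ if $R_s|g|$ is finite on $E$. Fix a discount rate $r>0$ and put $q=r+\lambda$. We use the positive kernels $R=R_q$,
\[
Pg(x)=\E_x\big[e^{-qU}g(X_U)\big],\qquad Qg(x)=\E_x\int_0^Ue^{-qt}g(X_t)dt,
\]
and the constants $\ell=Q1>0$ and $\kappa=P1=1-q\ell<1$. By the Markov property and Fubini's theorem,
\begin{equation}\label{QR}
Qg=Rg-PRg\quad(g\in L_1^q),\qquad Qg=R(g-Pg)\quad(g\text{ bounded}).
\end{equation}
Finally, let
\[
\rho_y(s)=\inf\{t\ge s:X_t\ge y\},\qquad \rho_y=\rho_y(0),\qquad \eta_y=\inf\{t\ge0:X_t\le y\}.
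\]

The next assumption is in force in the rest of this section and in Sections 4.1 and 4.2.

\begin{assumption}\label{AX}
\begin{itemize}
\item[(i)] The process $X$ has no negative jumps.
\item[(ii)] $\Prob_x(\eta_y<\infty)>0$ whenever $0<y<x$.
\item[(iii)] $R\one_{\{y\}}\equiv0$ for every $y>0$.
\end{itemize}
\end{assumption}

It holds for every conservative regular diffusion whose speed measure has no atoms in $(0,\infty)$. It also holds for the exponential of a L\'evy process that has no negative jumps and is not a subordinator; for (iii) see \cite[Proposition I.15]{Bertoin}.

\begin{lemma}\label{LM}
There are a function $\varphi>0$ on $(0,\infty)$ and a measure $M$ on $E$ such that $\E_x[e^{-q\eta_y}]=\varphi(x)/\varphi(y)$ for $0<y\le x$ and, for $z>0$ and Borel sets $B\subset[0,z)$,
\begin{equation}\label{RM}
R\one_B(x)\le\varphi(x)M(B)\quad\text{for }x>0,\qquad\text{with equality for }x\ge z.
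\end{equation}
The measure $M$ has no atoms in $(0,\infty)$, and $0<M[0,z)<\infty$ for all $z>0$.
\end{lemma}

\begin{proof}
For $0<y\le x$ put $e(x,y)=\E_x[e^{-q\eta_y}]$, which is positive by (ii). By (i), $X_{\eta_y}=y$ on $\{\eta_y<\infty\}$. Hence $e(x,y)=e(x,z)e(z,y)$ for $y\le z\le x$, and we can take $\varphi(x)=e(x,1)$ for $x\ge1$ and $\varphi(x)=1/e(1,x)$ for $x<1$.

Let $B\subset[0,z)$. For $x\ge z$ the process does not visit $B$ before $\eta_z$, so $R\one_B(x)=e(x,z)R\one_B(z)$. Thus $M(B)=R\one_B(x)/\varphi(x)$ does not depend on $x\ge z$, and this defines $M$. For $0<x<z$, discarding the time before $\eta_x$ gives $R\one_B(z)\ge e(z,x)R\one_B(x)$, which is the inequality in \eqref{RM}. Atoms are excluded by (iii). For $0<x<z$, right-continuity of the paths gives $R\one_{[0,z)}(x)>0$, so $M[0,z)>0$.
\end{proof}

For the diffusions of \cite{Lempa}, the usual formula for the resolvent, see \cite{BoSa}, allows us to take
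\begin{equation}\label{diff}
\varphi=\varphi_q,\qquad M(dx)=B_q^{-1}\psi_q(x)m'(x)dx.
\end{equation}
Here $\psi_q$ and $\varphi_q$ are the increasing and decreasing fundamental solutions, $B_q$ is their Wronskian and $m'$ is the speed density.

The next lemma says that only a small part of the wait for a level $z$ is spent just below $z$.

\begin{lemma}\label{Lratio}
For $0<y<z$ and $x\ge y$,
\[
\E_x\int_0^{\rho_z}e^{-qt}\one_{[y,z)}(X_t)dt\le\frac{M[y,z)}{M[0,y)}\,\E_x\int_0^{\rho_z}e^{-qt}dt.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\varphi(x)-\E_x[e^{-q\rho_z}\varphi(X_{\rho_z})]$. Since $X_{\rho_z}\ge z$, \eqref{RM} gives for $B\subset[0,z)$
\[
\E_x\int_0^{\rho_z}e^{-qt}\one_B(X_t)dt=R\one_B(x)-\E_x\big[e^{-q\rho_z}R\one_B(X_{\rho_z})\big]\le\Delta M(B),
\]
with equality for $B=[0,y)$. The equality shows that $\Delta M[0,y)\le\E_x\int_0^{\rho_z}e^{-qt}dt$. Now take $B=[y,z)$.
\end{proof}

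\section{The Entry Problem}

Let $T(s)=\inf\{T_k:T_k>s\}$. A \emph{strategy} $\bar\tau=(\tau_j)_{j\ge1}$ consists of $\mathbb{F}^{j-1}$-stopping times $\tau_j\ge\sigma_{j-1}$ with values in $[0,\infty]$, where $\sigma_0=0$ and
\[
\sigma_j=(\tau_j+U_j)\wedge T(\tau_j)
\]
is the $j$th forced exit. Since $T_k\to\infty$ and $S_k\to\infty$, we have $\sigma_j\to\infty$. The investor is active on $\mathcal{I}=\bigcup_j[\tau_j,\sigma_j)$ and idle at other times. The \emph{threshold strategy} with level $y\in[0,\infty]$ is given by $\tau_j=\rho_y(\sigma_{j-1})$. It enters only when $X\ge y$ and is idle only when $X<y$. The level $\infty$ means never entering.

A \emph{catastrophe time} is any $\mathbb{F}$-stopping time $\zeta$ with values in $\{T_1,T_2,\dots\}\cup\{\infty\}$. No entry is possible from $\zeta$ on, so the payoff of a strategy is
\[
J(x,\bar\tau)=\E_x\sum_{j\ge1}\one_{\{\tau_j<\zeta\}}\left(\int_{\tau_j}^{\sigma_j}e^{-rt}(h(X_t)-C)dt-e^{-r\tau_j}K\right).
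\]
The values for an idle investor and for one who owns a new project are
\[
V_i(x)=\sup_{\bar\tau}J(x,\bar\tau),\qquad V_a(x)=K+\sup_{\bar\tau:\,\tau_1=0}J(x,\bar\tau).
\]
We call a strategy \emph{optimal} if it attains $V_i(x)$ for every $x\in E$. From now on we assume the following.

\begin{assumption}\label{Ah}
The function $h\in L_1^r$ is non-decreasing and right-continuous with $\inf h=0$. The costs satisfy $C,K\ge0$ and $C+K>0$.
\end{assumption}

The entry cost can be spread over the life of the project. Put
\[
c=C+K/\ell,\qquad f=h-c.
\]

\begin{lemma}\label{LJ}
For every strategy and every $g\in L_1^r$,
\begin{equation}\label{JQ}
\E_x\int_{\mathcal{I}\cap[0,\zeta)}e^{-rt}g(X_t)dt=\E_x\sum_{j\ge1}\one_{\{\tau_j<\zeta\}}e^{-r\tau_j}Qg(X_{\tau_j}),
\end{equation}
with absolute convergence. For $g=f$ both sides equal $J(x,\bar\tau)$.
\end{lemma}

\begin{proof}
If $\tau_j<\zeta$, then $\sigma_j\le T(\tau_j)\le\zeta$. So $\mathcal{I}\cap[0,\zeta)$ is the disjoint union of the intervals $[\tau_j,\sigma_j)$ with $\tau_j<\zeta$. Given $\mathcal{F}^{j-1}_{\tau_j}$, the duration $\sigma_j-\tau_j$ is independent of $X_{\tau_j+\cdot}$ and exceeds $t$ with probability $e^{-\lambda t}\Prob(U>t)$. This proves \eqref{JQ} for $g\ge0$, and hence for $g\in L_1^r$. For the constant $g=K/\ell$, the right-hand side is the expected total entry cost.
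\end{proof}

\begin{remark}\label{Rmodel}
The problem solved in \cite{Lempa}, see Lemma 3.2 there, is the case where $X$ is a diffusion with natural boundaries, $U\equiv\infty$, and $\zeta$ is the first shock at which an independent Bernoulli trial with success probability $p$ fails. Such a $\zeta$ is independent of $X$ and exponential with rate $(1-p)\lambda$. We call it a Bernoulli catastrophe.
\end{remark}

\section{The Solution}

\subsection{Necessary Conditions}

In place of a free boundary problem, we look for a level $y$ and a decomposition $f=\nu+u$ with
\begin{equation}\label{LCP}
\nu\ge0,\qquad \nu=0\text{ on }[0,y),\qquad Qu=0\text{ on }[y,\infty),\qquad Qu\le0.
\end{equation}
By Lemma \ref{LJ}, the threshold strategy with level $y$ then maximises the contributions of $\nu$ and $u$ at the same time. In this section we find an equation for $y$ under which the first three conditions hold. Its necessity and sufficiency for optimality are proved in Theorem \ref{main}.

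The second identity in \eqref{QR} suggests requiring $u=Pu$ on $[y,\infty)$. For $y>0$ and a Borel function $g$ bounded on $[0,y)$, we therefore define
\[
H_yg(x)=\E_x\big[e^{-qS}g(X_S)\big],\qquad S=\inf\{S_k:k\ge0,\ S_k<\infty,\ X_{S_k}<y\}.
\]
The kernel $H_y$ is positive and $H_y1\le1$. By the Markov property, $v=H_yg$ solves
\begin{equation}\label{H}
v=g\text{ on }[0,y),\qquad v=Pv\text{ on }[y,\infty).
\end{equation}
It is the only bounded solution, because $\kappa<1$. Define the linear functional
\[
\Lambda_y(g)=\int_{[0,y)}(g-PH_yg)\,dM,
\]
which depends only on the restriction of $g$ to $[0,y)$.

\begin{lemma}\label{LLambda}
Let $0<y\le z$ and let $g$ be bounded on $[0,y)$.
\begin{itemize}
\item[(i)] $QH_yg=\Lambda_y(g)\varphi$ on $[y,\infty)$.
\item[(ii)] If $g\ge0$ on $[0,y)$, then $0\le\Lambda_y(g)\le\int_{[0,y)}g\,dM$. Moreover, $\Lambda_y(1)>0$.
\item[(iii)] $\Lambda_z(H_yg)=\Lambda_y(g)$.
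\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{QR} and \eqref{H}, $QH_yg=R\big(\one_{[0,y)}(g-PH_yg)\big)$, so (i) follows from \eqref{RM}. The lower bound in (ii) follows from (i) and the upper bound from the definition. Also $\Lambda_y(1)\ge(1-\kappa)M[0,y)>0$. Uniqueness in \eqref{H} gives $H_zH_yg=H_yg$. Applying $Q$ at the point $z$ and using (i) yields (iii).
\end{proof}

Our equation for the threshold is $\Lambda_y(f)=0$, that is,
\begin{equation}\label{root}
\int_{[0,y)}\big(f(x)-PH_yf(x)\big)M(dx)=0.
\end{equation}
Every level $y$ solves this equation after a suitable change $\gamma(y)$ of the running cost. Namely, put
\[
\gamma(y)=\frac{\Lambda_y(f)}{\Lambda_y(1)},\qquad f_y=f-\gamma(y),\qquad u_y=H_yf_y,\qquad \nu_y=f_y-u_y.
\]

\begin{lemma}\label{Lgamma}
The function $\gamma$ is continuous and non-decreasing, and $-c\le\gamma(y)\le f(y-)$. We have $|u_y|\le h(y)$ on $E$ and $\nu_y=0$ on $[0,y)$. On $[y,\infty)$,
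\begin{equation}\label{nu}
Qu_y=0,\qquad 0\le(1-\kappa)f_y\le\nu_y\le2h.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\gamma(y)$ follow from Lemma \ref{LLambda}(ii). They imply $|f_y|\le h(y)$ on $[0,y)$, whence $|u_y|\le h(y)$. By \eqref{H}, $\nu_y=0$ on $[0,y)$. Since $\Lambda_y(f_y)=0$, Lemma \ref{LLambda}(i) gives $Qu_y=0$ on $[y,\infty)$.

Fix $x\ge y$. Then $f_y(x)\ge0$, and $f_y\le f_y(x)$ on $[0,y)$. Hence $u_y\le f_y(x)$ on $E$, and $u_y(x)=Pu_y(x)\le\kappa f_y(x)$. Also $\nu_y(x)\le h(x)+h(y)$. This proves \eqref{nu}.

Let $y<z$. By Lemma \ref{LLambda}(ii) and (iii),
\[
\Lambda_z(f_y)=\Lambda_z(\nu_y)+\Lambda_y(f_y)=\Lambda_z(\nu_y)\ge0,
\]
that is, $\gamma(z)\ge\gamma(y)$. For $g\in\{1,f\}$ the function $g-H_yg$ vanishes on $[0,y)$, so
\[
|\Lambda_z(g)-\Lambda_y(g)|=|\Lambda_z(g-H_yg)|\le2M[y,z)\sup_{[0,z)}|g|.
\]
As $M$ has no atoms in $(0,\infty)$, the function $\gamma$ is continuous.
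\end{proof}

\subsection{Sufficient Conditions}

We can now state the main result. Note that $Qf(x)$ is the net present value of a single project started at $x$.

\begin{theorem}\label{main}
Let Assumptions \ref{AX} and \ref{Ah} hold, and let the law of $U$ and the catastrophe time $\zeta$ be arbitrary.
\begin{itemize}
\item[(1)] If $Qf\le0$ on $E$, then $V_i\equiv0$ and never entering is optimal.
\item[(2)] Otherwise \eqref{root} has a root in $(0,\infty)$. A threshold strategy with level in $(0,\infty)$ is optimal if and only if its level is a root. In particular, these levels do not depend on $\zeta$. For any root $x^*$,
\begin{equation}\label{value}
V_i(x)=\E_x\int_0^\zeta e^{-rt}(f-H_{x^*}f)(X_t)dt,\qquad V_a=V_i+K+QH_{x^*}f.
\end{equation}
The root is unique if $f$ has at most one zero or if $X$ is a regular diffusion.
\end{itemize}
If $\lim_{x\to\infty}\varphi(x)=0$, then case (1) occurs exactly when $\lim_{x\to\infty}h(x)\le C+K/\ell$.
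\end{theorem}

What remains to be shown is essentially the last inequality in \eqref{LCP}. We obtain it by moving the level in small steps in an auxiliary model that has no shocks and discount rate $q$. For $y>0$ let
\[
\sigma_0^y=0,\qquad\tau_j^y=\rho_y(\sigma_{j-1}^y),\qquad\sigma_j^y=\tau_j^y+U_j,\qquad\mathcal{I}_y=\bigcup_j[\tau_j^y,\sigma_j^y).
\]
The same lifetimes are used for all levels. For $g\in L_1^q$ put
\begin{equation}\label{W}
W_yg(x)=\E_x\int_{\mathcal{I}_y}e^{-qt}g(X_t)dt=\E_x\sum_{j\ge1}e^{-q\tau_j^y}Qg(X_{\tau_j^y}).
\end{equation}
The second equality is \eqref{JQ} with $(r,\lambda)$ replaced by $(q,0)$. By Lemma \ref{Lgamma}, $W_zu_y=0$ for $z\ge y$, and $W_y\nu_y=R\nu_y$. Thus
\begin{equation}\label{Wf}
W_yf_y=R\nu_y,\qquad W_zf_y=W_z\nu_y\quad(z\ge y).
\end{equation}

The first lemma shows that, for the payoff $f_y$, the loss from raising the level slightly above $y$ is negligible compared with the loss of active time.

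\begin{lemma}\label{Lenv}
For $0<y<z$ we have, on $E$,
\[
0\le W_yf_y-W_zf_y\le\frac{2h(z)}{q\ell}\,\frac{M[y,z)}{M[0,y)}\,(W_y1-W_z1).
\]
\end{lemma}

\begin{proof}
By \eqref{Wf},
\begin{equation}\label{loss}
W_yf_y(x)-W_zf_y(x)=\E_x\sum_{j\ge1}\int_{\sigma_{j-1}^z}^{\tau_j^z}e^{-qt}\nu_y(X_t)dt\ge0.
\end{equation}
Let $\vartheta_j=\rho_y(\sigma_{j-1}^z)$. This is an $\mathbb{F}^{j-1}$-stopping time with $X_{\vartheta_j}\ge y$ when it is finite, and $\tau_j^z=\rho_z(\vartheta_j)$. Since $\rho_y(s)$ is non-decreasing in both $y$ and $s$, induction on $j$ gives
\[
\tau_j^y\le\vartheta_j\le\tau_j^z.
\]
In the $j$th integral in \eqref{loss} we have $X_t<z$ throughout, and $X_t<y$ before $\vartheta_j$. By Lemma \ref{Lgamma}, that integral is at most $2h(z)\int_{\vartheta_j}^{\tau_j^z}e^{-qt}\one_{[y,z)}(X_t)dt$. The strong Markov property at $\vartheta_j$ and Lemma \ref{Lratio} therefore bound \eqref{loss} by
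\[
2h(z)\frac{M[y,z)}{M[0,y)}\,\E_x\sum_{j\ge1}\int_{\vartheta_j}^{\tau_j^z}e^{-qt}dt\le\frac{2h(z)}{q}\frac{M[y,z)}{M[0,y)}\,\E_x\sum_{j\ge1}\big(e^{-q\tau_j^y}-e^{-q\tau_j^z}\big).
\]
By \eqref{W}, the last expectation equals $(W_y1(x)-W_z1(x))/\ell$.
\end{proof}

The gain from entering at once, instead of waiting for the level $y$, is
\[
D_yg=Qg+PW_yg-W_yg.
\]
By \eqref{Wf} and \eqref{QR},
\begin{equation}\label{Df}
D_yf_y=Qf_y-Q\nu_y=Qu_y.
\end{equation}
Next, let $\tilde\tau_1=0$ and $\tilde\tau_{j+1}=\rho_y(\tilde\tau_j+U_j)$. The Markov property at $U_1$ gives $Q1(x)+PW_y1(x)=\ell\,\E_x\sum_je^{-q\tilde\tau_j}$. By induction $\tilde\tau_j\le\tau_j^y$ for all $j$. Keeping only the first of the differences $e^{-q\tilde\tau_j}-e^{-q\tau_j^y}$, we obtain
\begin{equation}\label{D1}
D_y1(x)\ge\ell\big(1-\E_x[e^{-q\rho_y}]\big)\ge0.
\end{equation}

\begin{lemma}\label{Lkey}
For every $z>0$ we have $Qu_z\le0$ on $E$. Moreover, $Qu_z(x)<0$ if $x>0$ and $\gamma(x)<\gamma(z)$.
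\end{lemma}

\begin{proof}
Fix $x\in E$ and $0<y<z$. Take a partition $y=y_0<\dots<y_k=z$ and put $e_i=W_{y_i}f_{y_i}-W_{y_{i+1}}f_{y_i}\ge0$. By \eqref{Df} and linearity,
\begin{align*}
Qu_{y_{i+1}}-Qu_{y_i}&=(D_{y_{i+1}}-D_{y_i})f_{y_i}-\big(\gamma(y_{i+1})-\gamma(y_i)\big)D_{y_{i+1}}1\\
&=e_i-Pe_i-\big(\gamma(y_{i+1})-\gamma(y_i)\big)D_{y_{i+1}}1.
\end{align*}
We drop $-Pe_i\le0$ and sum over $i$. The differences $W_{y_i}1-W_{y_{i+1}}1$ are non-negative and their sum is at most $1/q$, so Lemma \ref{Lenv} gives
\[
\sum_ie_i(x)\le\frac{2h(z)}{q^2\ell\,M[0,y)}\max_iM[y_i,y_{i+1}).
\]
This tends to zero with the mesh of the partition, since $M$ is finite and has no atoms on $[y,z]$. Using the monotonicity of $\gamma$, \eqref{D1} and $\rho_{y_{i+1}}\ge\rho_y$, we arrive at
\begin{equation}\label{mono}
Qu_z(x)\le Qu_y(x)-\ell\big(\gamma(z)-\gamma(y)\big)\big(1-\E_x[e^{-q\rho_y}]\big).
\end{equation}
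In particular $Qu_z\le Qu_y\le\ell h(y)$, and letting $y\downarrow0$ proves the first claim.

If $\gamma(x)<\gamma(z)$, continuity gives a $y\in(x,z)$ with $\gamma(y)<\gamma(z)$. Then $\rho_y>0$ almost surely under $\Prob_x$, and the second claim follows from \eqref{mono} and $Qu_y\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Case (1) is immediate from Lemma \ref{LJ}.

\emph{Existence of a root.} Suppose that \eqref{root} has no root. For small $y$ we have $\gamma(y)\le f(y)<0$, so by continuity $\gamma<0$ everywhere. By \eqref{Df}, \eqref{D1} and Lemma \ref{Lkey},
\[
Qf+PW_yf-W_yf=Qu_y+\gamma(y)D_y1\le0.
\]
Let $y\to\infty$. The paths are locally bounded, so $\rho_y\to\infty$. Since $|W_yf|\le R|f|$ and $PR|f|\le R|f|<\infty$, dominated convergence gives $W_yf\to0$ and $PW_yf\to0$. Hence $Qf\le0$ and we are in case (1).

\emph{Optimality.} Let $x^*$ be a root. Put $u=u_{x^*}=H_{x^*}f$, $\nu=\nu_{x^*}=f-u$ and $G(x)=\E_x\int_0^\zeta e^{-rt}\nu(X_t)dt$. By Lemma \ref{LJ}, every strategy satisfies
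\begin{equation}\label{gap}
G(x)-J(x,\bar\tau)=\E_x\int_{[0,\zeta)\setminus\mathcal{I}}e^{-rt}\nu(X_t)dt+\E_x\sum_{j\ge1}\one_{\{\tau_j<\zeta\}}e^{-r\tau_j}\big(-Qu(X_{\tau_j})\big).
\end{equation}
By Lemmas \ref{Lgamma} and \ref{Lkey}, \eqref{LCP} holds with $y=x^*$. So all terms on the right are non-negative, and they vanish for the threshold strategy with level $x^*$. This strategy is therefore optimal and $V_i=G$. If $\tau_1=0$, the right-hand side is at least $-Qu(x)$, with equality when $\tau_j=\rho_{x^*}(\sigma_{j-1})$ for $j\ge2$. This gives the formula for $V_a$.

\emph{Necessity and uniqueness.} Let $z\in(0,\infty)$ be an optimal level, so that \eqref{gap} vanishes for all $x$. If $z<x^*$, the choice $x=z$ gives $Qu(z)=0$, and $\gamma(z)=0$ by Lemma \ref{Lkey}.

Let $z>x^*$, and suppose that $f(y)>0$ for some $y\in[x^*,z)$. By \eqref{nu}, $\nu>0$ on $(y,z)$. Started in $(y,z)$, the process stays there for a positive time, during which the investor is idle. Then \eqref{gap} is positive, a contradiction. Since $f\ge0$ on $[x^*,\infty)$, we conclude that $f=0$ on $[x^*,z)$, and $0\le\gamma(z)\le f(z-)=0$.

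The same argument shows that $f$ vanishes between any two roots, so the root is unique if $f$ has at most one zero. A regular diffusion has a positive transition density on $(0,\infty)$, see \cite{BoSa}, and $f<0$ near $0$. If $f(x^*)=0$, then $f\le0$ on $[0,x^*)$, and we would get $0=Qu(x^*)\le Q(f\one_{[0,x^*)})(x^*)<0$. Hence $f$ is positive at every root, and the root is unique.

\emph{The last assertion.} If $\lim_{x\to\infty}h(x)\le c$, then $f\le0$ and case (1) occurs. If instead $f(y)>0$ for some $y$, then $f\ge f(y)-h(y)\one_{[0,y)}$. By \eqref{RM}, $Qf(x)\ge\ell f(y)-h(y)\varphi(x)M[0,y)$, which is positive for large $x$ when $\varphi(x)\to0$.
\end{proof}

\begin{remark}
For a Bernoulli catastrophe, \eqref{value} reads $V_i=R_{r+(1-p)\lambda}(f-H_{x^*}f)$. In the setting of Remark \ref{Rmodel} we have, in addition, $P=0$, $c=C+(r+\lambda)K$ and $\varphi(\infty)=0$. By \eqref{diff}, the threshold equation and the value reduce to
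\[
\int_0^{x^*}\psi_{r+\lambda}(x)f(x)m'(x)dx=0,\qquad V_i=R_{r+(1-p)\lambda}\big(f\one_{[x^*,\infty)}\big).
\]
This is \cite[Theorem 4.4]{Lempa}.
\end{remark}

\subsection{Negative Jumps}

We now drop Assumption \ref{AX} and let $X_t=xe^{L_t}$ on $E=(0,\infty)$, where $L$ is an arbitrary real L\'evy process. The \emph{discounted equilibrium distribution} of the lifetime is the probability measure
\[
\mu(dt)=\ell^{-1}e^{-qt}\Prob(U>t)dt.
\]
On $(0,\infty)$ define
\[
n_0(dt)=e^{-qt}\frac{dt}{t},\qquad n_1(dt)=e^{-qt}\sum_{k\ge1}\frac1k\Prob(S_k\in dt),\qquad n=n_0-n_1.
\]
Since $\kappa<1$, the measure $n_1$ is finite and has a finite first moment. Thus $\tilde n(dt)=t\,n(dt)$ is a finite signed measure. Frullani's integral and the logarithmic series give, for $\operatorname{Re}s\ge0$,
\begin{equation}\label{LT}
\hat\mu(s):=\int e^{-st}\mu(dt)=\frac{q}{q+s}\cdot\frac{1-\E[e^{-(q+s)U}]}{1-\kappa}=\exp\int(e^{-st}-1)n(dt),
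\end{equation}
where the two factors correspond to $n_0$ and $-n_1$. Hence $-\hat\mu'/\hat\mu$ is the Laplace transform of $\tilde n$, that is,
\begin{equation}\label{conv}
t\,\mu(dt)=(\mu*\tilde n)(dt).
\end{equation}
A law on $[0,\infty)$ is infinitely divisible if and only if the negative logarithmic derivative of its Laplace transform is completely monotone, see \cite[XIII.7]{Feller}. So $\mu$ is infinitely divisible if and only if $n\ge0$.

\begin{theorem}\label{levy}
Fix $r>0$, $\lambda\ge0$ and the law of $U$. The following are equivalent.
\begin{itemize}
\item[(a)] The law $\mu$ is infinitely divisible.
\item[(b)] For every L\'evy process $L$, all $h,C,K$ satisfying Assumption \ref{Ah} with $h$ continuous, and every catastrophe time, some threshold strategy with level in $[0,\infty]$ is optimal.
\end{itemize}
If (a) holds, then in (b) the level
\[
x^*=\inf\big\{x>0:\E[h(xe^{Y_-})]\ge C+K/\ell\big\}
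\]
is optimal for every catastrophe time. Here $\inf\emptyset=\infty$, and the law of $Y_-\le0$ is given by
\[
\E[e^{sY_-}]=\exp\int_0^\infty\E\big[e^{sL_t}-1;\,L_t<0\big]n(dt),\qquad s\ge0.
\]
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} We have $0\le n,n_1\le n_0$. Since $\E[1\wedge|L_t|]=O(\sqrt t)$ as $t\to0$, the measures $\int\Prob(L_t\in\cdot)\,n(dt)$ and $\int\Prob(L_t\in\cdot)\,n_1(dt)$ integrate $1\wedge|y|$. Their restrictions to the positive and negative half-lines are therefore the L\'evy measures of driftless infinitely divisible variables $Y_+\ge0\ge Y_-$ and $Z_+\ge0\ge Z_-$, respectively. We take these four variables independent. Inserting the characteristic exponent of $L$ for $s$ in \eqref{LT} and in its second factor, we find for $g$ bounded below that
\begin{equation}\label{fact}
Qg(x)=\ell\,\E\big[g(xe^{Y_++Y_-})\big],\qquad\sum_{k\ge0}P^kg(x)=\frac1{q\ell}\E\big[g(xe^{Z_++Z_-})\big].
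\end{equation}
By the Wiener--Hopf factorisation \cite[Theorems 45.2 and 45.7]{Sato}, the supremum of $L$ up to an independent exponential time of rate $q$ is driftless and infinitely divisible, with L\'evy measure $\int\Prob(L_t\in\cdot)\,n_0(dt)$ on $(0,\infty)$. It thus has the law of $Y_++Z_+$. For exponential $U$, this splitting of the supremum is the one in \cite{BM}.

Put
\[
\Gamma(x)=\E[f(xe^{Y_-})],\qquad G(x)=\ell\,\E[\Gamma^+(xe^{Y_+})],\qquad\Theta(x)=\E[\Gamma^+(xe^{Z_-})].
\]
The function $\Gamma$ is continuous and non-decreasing with $-c\le\Gamma\le f$, and $x^*=\inf\{\Gamma\ge0\}>0$. The function $\Theta$ is non-decreasing and vanishes at all $x\le x^*$. By \eqref{fact}, $Qf(x)=\ell\,\E[\Gamma(xe^{Y_+})]$. Since $\Gamma\le\Gamma^+\le\Gamma+c$,
\begin{equation}\label{Gbound}
Qf\le G\le Qh,\qquad G=Qf\text{ on }[x^*,\infty).
\end{equation}
Let $v=\sum_{k\ge0}P^kG$. Then $v\le\sum_kP^kQh=Rh<\infty$ and $v-Pv=G$. By \eqref{fact},
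\begin{equation}\label{vsup}
v(x)=\frac1q\E\big[\Theta(xe^{Y_++Z_+})\big]=\E_x\int_0^\infty e^{-qt}\,\Theta\Big(\sup_{[0,t]}X\Big)dt.
\end{equation}

Consider the non-increasing, non-adapted process
\[
A_s=\int_s^\infty\one_{\{t<\zeta\}}e^{-rt}\,\Theta\Big(\sup_{[s\vee T_{N_t},\,t]}X\Big)dt,\qquad A_\infty=0.
\]
Splitting the integral at the shocks and using \eqref{vsup} and $v\le Rh$, we get
\[
\E_x[A_0]=\E_x\sum_{k\ge0}\one_{\{T_k<\zeta\}}e^{-rT_k}v(X_{T_k})\le R_rh(x)<\infty.
\]
In particular $A_s\to0$ as $s\to\infty$. Moreover, $A_s=A_{s'}$ whenever $X<x^*$ on $[s,s')$.

Take any strategy. On $\{\tau_j\ge\zeta\}$ we have $A_{\tau_j}=A_{\sigma_j}=0$. On $\{\tau_j<\zeta\}$, the integrands of $A_{\tau_j}$ and $A_{\sigma_j}$ agree from $T=T(\tau_j)\le\zeta$ on, so
\[
A_{\tau_j}-A_{\sigma_j}=\int_{\tau_j}^Te^{-rt}\,\Theta\Big(\sup_{[\tau_j,t]}X\Big)dt-\int_{(\tau_j+U_j)\wedge T}^Te^{-rt}\,\Theta\Big(\sup_{[\tau_j+U_j,t]}X\Big)dt.
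\]
By \eqref{vsup}, the conditional expectation of this difference given $\mathcal{F}^{j-1}_{\tau_j}$ is $e^{-r\tau_j}(v-Pv)(X_{\tau_j})$. Lemma \ref{LJ} and \eqref{Gbound} now give
\[
J(x,\bar\tau)\le\E_x\sum_j\one_{\{\tau_j<\zeta\}}e^{-r\tau_j}G(X_{\tau_j})=\E_x\sum_j(A_{\tau_j}-A_{\sigma_j})\le\E_x[A_0].
\]
For the threshold strategy with level $x^*$ we have $X_{\tau_j}\ge x^*$ at every entry and $A_{\sigma_{j-1}}=A_{\tau_j}$, so both inequalities are equalities.

\emph{(b) implies (a).} Suppose that $\tilde n$ is not a non-negative measure. We construct a model in which no threshold strategy is optimal. States and levels are written on the logarithmic scale.

Choose a continuous probability density $\omega$ with compact support in $(0,\infty)$ and $\int\omega\,d\tilde n<0$. Choose $b>1$ such that $\omega=0$ on $[b-1,\infty)$, and put
\[
\chi(w)=\int_w^\infty\omega(t)dt,\qquad\Xi(w)=\int\chi(w+t)\,\tilde n(dt),\qquad g_0=\Xi(0)-\Xi.
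\]
The function $g_0$ is bounded and $C^1$, with $g_0(0)=0$ and $g_0'(0)=\int\omega\,d\tilde n<0$. So for some $a\in(0,1)$ it is positive on $[-a,0)$ and negative on $(0,a]$. Pick $\delta\in(0,a)$ with $2\delta\sup|g_0|<\int_{-a}^0g_0(w)dw$. Let $g_1$ be continuous and non-decreasing, equal to $\Xi(0)$ on $(-\infty,\delta]$ and to $\sup\Xi$ on $[2\delta,\infty)$. Then $g=g_1-\Xi$ satisfies $g=g_0$ on $(-\infty,\delta]$, $g\ge g_0$ everywhere and $g\ge0$ on $[2\delta,\infty)$. Consequently $\Phi(w)=\int_w^\infty e^{-qs}g(s)ds$ satisfies
\begin{equation}\label{Phi}
\Phi(\delta)>\Phi(0),\qquad\Phi(-a)>\sup_{y\in[0,\infty]}\Phi(y).
\end{equation}

Let $L_t=t-bN'_t$, where $N'$ is an independent Poisson process with a small rate $\varepsilon>0$, and let
\[
f(w)=\varepsilon g_1(w)-\chi(w+b).
\]
This function is bounded, continuous and non-decreasing. For small $\varepsilon$, it arises from the admissible data $K=0$, $C=1-\varepsilon\Xi(0)$ and $h=f+C$. Everywhere we have $Qf\le\varepsilon\ell\sup|g_1|$. For $w\ge-1$ and $t\ge0$ we have $\chi(w+t+b)=0$, so splitting according to the number of jumps of $N'$ gives
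\[
\E[f(w+L_t)]=\varepsilon g_1(w+t)-\varepsilon t\chi(w+t)+O\big(\varepsilon^2(t+t^2)\big).
\]
By \eqref{conv}, $\int t\chi(w+t)\mu(dt)=\int\Xi(w+t)\mu(dt)$. Therefore, uniformly in $w\ge-1$,
\begin{equation}\label{Qexp}
Qf(w)=\varepsilon\ell\int g(w+t)\mu(dt)+O(\varepsilon^2).
\end{equation}

Take $\zeta=T_1$. By Lemma \ref{LJ}, the threshold strategy with level $y\in[-\infty,\infty]$ then has the payoff $W_yf$ of \eqref{W}; that formula does not use Assumption \ref{AX}. Start from $w\ge-1$, and let $\xi$ be the first jump time of $N'$. Before $\xi$, the entry times are $t_j=(y-w)^++S_{j-1}$, and \eqref{Qexp} applies at each entry. The projects started from $\xi$ on occupy disjoint subintervals of $[\xi,\infty)$, so
\[
\ell\,\E\sum_je^{-q\tau_j^y}\one_{\{\tau_j^y\ge\xi\}}\le\E\int_\xi^\infty e^{-qt}dt\le\frac{\varepsilon}{q^2}.
\]
The same bound holds with $t_j$ in place of $\tau_j^y$. Also
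\[
\ell\,\E\sum_je^{-qt_j}\int g(w+t_j+t)\mu(dt)=\int_{(y-w)^+}^\infty e^{-qt}g(w+t)dt=e^{qw}\Phi(w\vee y).
\]
Combining these facts, we obtain, uniformly in $y$ and in $w\ge-1$,
\[
W_yf(w)\le\varepsilon e^{qw}\Phi(w\vee y)+O(\varepsilon^2).
\]
If $y\ge-1$, then $|Qf|=O(\varepsilon)$ at every entry, and the two sides differ by $O(\varepsilon^2)$. Let $\varepsilon$ be small enough. By \eqref{Phi}, every level $y\le0$ is strictly worse than the level $\delta$ when $w=0$, and every level $y>0$ is strictly worse than the level $-a$ when $w=-a$. Thus (b) fails.
\end{proof}

\begin{remark}
The process in the second half of the proof satisfies parts (ii) and (iii) of Assumption \ref{AX}. Hence part (i) cannot be removed from Theorem \ref{main} for any lifetime whose $\mu$ is not infinitely divisible.
\end{remark}

\section{Some Illustrations}

\subsection{Geometric Brownian Motion}

Let $X$ have the generator $\frac12\beta^2x^2\frac{d^2}{dx^2}+\alpha x\frac{d}{dx}$ with $\beta>0$. Let $h(x)=x^\theta$, where $\theta>0$ and $\alpha\theta+\frac12\beta^2\theta(\theta-1)<r$. Denote by $a$ the negative root of $\frac12\beta^2a(a-1)+\alpha a=q$, so that $\varphi(x)=x^a$. We claim that, for every lifetime distribution,
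\begin{equation}\label{GBM}
(x^*)^\theta=\Big(C+\frac K\ell\Big)\Big(1-\frac\theta a\Big)\exp\Big(-\sum_{k\ge1}\frac1k\E_1\big[e^{-qS_k}(1-X_{S_k}^\theta)^+\big]\Big).
\end{equation}

For $s\ge0$ write $g_s(x)=x^s$ and $\pi_s=1-H_1g_s(1)\ge1-\kappa$. By Lemma \ref{LLambda}(i) and scaling, $\Lambda_y(g_s)=y^{s-a}\Lambda_1(g_s)$. For $y<1$, Lemma \ref{LLambda}(iii) then gives
\[
(1-y^{s-a})\Lambda_1(g_s)=\Lambda_1(g_s-H_yg_s).
\]
The function $(g_s-H_yg_s)(x)=y^s(g_s-H_1g_s)(x/y)$ vanishes below $y$. On $[y,1)$ it tends uniformly to $\pi_s$ as $y\uparrow1$, because $H_1g_s=PH_1g_s$ on $[1,\infty)$ and $P$ maps bounded functions to continuous ones. Dividing the identity for $s=\theta$ by the one for $s=0$ and letting $y\uparrow1$, we get
\[
\Big(1-\frac\theta a\Big)\frac{\Lambda_1(g_\theta)}{\Lambda_1(1)}=\frac{\pi_\theta}{\pi_0}.
\]
Hence \eqref{root} reads $y^\theta=c(1-\theta/a)\pi_0/\pi_\theta$. Baxter's identity \cite[XVIII.3]{Feller}, applied to the first strict descending ladder height of the killed random walk with kernel $P$, states that
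\[
\pi_s=\exp\Big(-\sum_{k\ge1}\frac1k\E_1\big[e^{-qS_k}X_{S_k}^s;\,X_{S_k}<1\big]\Big).
\]
This proves \eqref{GBM}.

For $U\equiv\infty$ the exponential factor equals one, and we recover the threshold of \cite{Wang,Lempa}. A finite lifetime acts in two opposite ways. It raises the effective cost $C+K/\ell$, and it lowers the markup that the investor demands over this cost.

\subsection{Logistic Diffusion}

Replace the drift above by $\alpha x(1-x/k)$ with $\alpha,k>0$, and let $h(x)=\sqrt x$. By Jensen's inequality, $m(t)=\E_x[X_t]$ satisfies $m'\le\alpha m(1-m/k)$. Hence, for all $x$,
\[
\E_x[h(X_t)]\le\sqrt{m(t)}\le\sqrt{k/(1-e^{-\alpha t})}.
\]
It follows that $R_rh$ and $Qh$ are bounded. By Theorem \ref{main}, there is a unique optimal level in $(0,\infty)$ if $C\ell+K<\sup Qh$. Otherwise it is optimal never to enter, although $h$ is unbounded. This is why, without natural boundaries, the two cases of the theorem must be separated by the sign of $Qf$ and not by the limit of $h$.

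\subsection{Lifetime Distributions}

We finish with condition (a) of Theorem \ref{levy}. It holds if $\Prob(U>t)$ is positive and log-convex, that is, for a decreasing failure rate, because log-convex densities on $(0,\infty)$ are infinitely divisible \cite[Theorem 51.4]{Sato}. It fails if $U$ is bounded, because a non-degenerate infinitely divisible law has unbounded support \cite[Corollary 24.4]{Sato}.

Let $U$ be Erlang with $k$ phases of rate $\theta$. Summing the Erlang densities of $S_1,S_2,\dots$ gives
\[
n(dt)=\Big(1-ke^{-\theta t}\sum_{j\ge1}\frac{(\theta t)^{jk}}{(jk)!}\Big)e^{-qt}\frac{dt}t=\Big(k-\sum_{j=1}^{k-1}\exp\big(\theta te^{2\pi ij/k}\big)\Big)e^{-(q+\theta)t}\frac{dt}t.
\]
For $k\le4$ every term in the last sum has modulus at most one, so $n\ge0$. For $k\ge5$ the terms $j=1$ and $j=k-1$ grow fastest and add up to $2e^{\theta t\cos(2\pi/k)}\cos(\theta t\sin(2\pi/k))$, so the sum is unbounded above. Thus statement (b) of Theorem \ref{levy} holds for Erlang lifetimes precisely when $k\le4$. Under Assumption \ref{AX}, Theorem \ref{main} applies for every $k$.

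\end{document}
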